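# A Short Proof of the Convergence of Local SGD Under Third-Order Smoothness and Hessian Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zindari, Luo and Stich gave a convergence rate for heterogeneous Local SGD in which client drift matters only through the Hessian dissimilarity and the Lipschitz constant of the Hessian. We give a short, self-contained proof of a sharper form of this rate. A single quadratic inequality controls both the second and the fourth moment of the drift, replacing the separate fourth-moment recursion of earlier analyses. The original statement needs one repair. It assumes only bounded noise variance, and we show by a counterexample that it is false in this generality. We recover the whole bound under a condition weaker than the fourth-moment assumption that is standard for third-order smoothness.

## 1. Introduction

In Local SGD [7], several clients run stochastic gradient descent on their own objectives and periodically average their iterates. Between two averaging steps the iterates drift apart, and their mean follows a biased gradient. For quadratics with a common Hessian the bias vanishes, however large the drift is. Zindari, Luo and Stich [10, Theorem 1] extended this observation to a rate for strongly convex objectives. The aim of this note is to prove that rate with as little machinery as possible.

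**Related Work.** Woodworth et al. [8] bounded the second moment of the drift (the *consensus error*) under uniform gradient similarity. Third-order smoothness also calls for its fourth moment. In the homogeneous setting, Yuan and Ma [9] and Glasgow et al. [2] therefore assume that the noise has fourth moment at most $\sigma^4$. The proof in [10] instead squares the estimate of [8]. That estimate holds only in expectation, so this step is not valid.

The closest later work is by Patel et al. [5], who adopt the fourth-moment assumption in the heterogeneous setting. Their drift terms, like ours, carry no factor depending on the number of clients. Patel's thesis [4] develops this approach further and weakens gradient similarity. The analyses in [4, 5, 9] handle the fourth moment by a recursion of its own, obtained by expanding the fourth power of an update. More recently, Patel et al. [6] obtained rates for general convex objectives under Hessian similarity, without third-order smoothness.

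**Our contribution.** The main simplification is that we never expand a fourth power. We expand the *square* of the drift and sum over a round before taking expectations. The mean of the resulting inequality bounds the second moment, and its $L^2$ norm bounds the fourth. We then bound the bias with one integral that handles both Hessian parameters, and finish with the usual SGD calculation. The proof has two lemmas and quotes no result about Local SGD and no martingale inequality. It also removes four of the ten terms in the rate of [10].

Several ingredients are borrowed. The averaged iterate is used as in [7], and comparing local steps with the gradient step of the global objective follows [8]. The cancellation of the linear Taylor term appears in [9, 10]. The minimizing property of the mean is used for the consensus error by Luo et al. [3]. Bounding a moment in terms of itself is a classical device from proofs of Burkholder-type inequalities [1].

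## 2. Setting

We minimize $f=\frac1M\sum_{m=1}^M f_m$ over $\mathbb R^d$, where each $f_m$ is twice differentiable. All clients start at $\mathbf x_0$ and run $R$ rounds of $K$ steps, so $T=KR$. The update is

$$
\mathbf x_{t+1}^m=\begin{cases}\mathbf x_t^m-\eta g_t^m, & K\nmid t+1,\\[2pt] \frac1M\sum_{i=1}^M(\mathbf x_t^i-\eta g_t^i), & K\mid t+1.\end{cases}\tag{1}
$$

Here $g_t^m=\nabla f_m(\mathbf x_t^m;\xi_t^m)$ is an unbiased stochastic gradient, and the samples are independent across clients and steps. We write $\bar{\mathbf x}_t=\frac1M\sum_m\mathbf x_t^m$. The minimizer of $f$ is $\mathbf x^\star$, and $B>0$ satisfies $\|\mathbf x_0-\mathbf x^\star\|\le B$. The following assumptions are made for all $\mathbf x,\mathbf y$ and $m$.

**Assumption 1 (Smoothness and Strong Convexity)** $\mu I\preceq\nabla^2f(\mathbf x)\preceq LI$, with $\mu>0$.

**Assumption 2 (Lipschitz Hessian)** $\|\nabla^2f(\mathbf x)-\nabla^2f(\mathbf y)\|\le H\|\mathbf x-\mathbf y\|$.

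**Assumption 3 (Bounded Noise Variance)** $\mathbb E\|\nabla f_m(\mathbf x;\xi)-\nabla f_m(\mathbf x)\|^2\le\sigma^2$.

**Assumption 4 (Gradient Similarity)** $\|\nabla f_m(\mathbf x)-\nabla f(\mathbf x)\|\le\bar\zeta$.

**Assumption 5 (Hessian Similarity)** $\|\nabla^2f_m(\mathbf x)-\nabla^2f(\mathbf x)\|\le\delta_h$.

Matrix norms are operator norms. All five assumptions follow from the hypotheses of [10, Theorem 1], which use the larger Frobenius norm and require every $f_m$ to be $L$-smooth. As in [10], the clients need not be convex.

Finally, we set $\sigma_2=\sigma$ and define the possibly infinite quantities

$$
\sigma_4^4:=\sup_{m,\mathbf x}\mathbb E\|\nabla f_m(\mathbf x;\xi)-\nabla f_m(\mathbf x)\|^4,\qquad s_q:=\bar\zeta+\frac{\sigma_q}{\sqrt K}\quad(q=2,4).
$$

## 3. Convergence Rates

The rate comes from two facts. Within a round, the clients spread over a distance $D$ of order $\eta Ks_q$ in $L^q$. A spread of $D$ biases the average gradient by at most $\delta_hD+HD^2/2$.

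**Theorem 1** *Let Assumptions 1–5 hold, and suppose that $\sigma_4<\infty$ or $H=0$. For the learning rate $\eta\le\frac1{6L}$ given in (7),*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\big[f(\bar{\mathbf x}_t)-f(\mathbf x^\star)\big]\le 62\max\left\{\frac{6LB^2}{KR},\ \frac{\sigma B}{\sqrt{MKR}},\ \Big(\frac{B^4\delta_h^2s_2^2}{\mu R^2}\Big)^{1/3},\ \Big(\frac{B^8H^2s_4^4}{\mu R^4}\Big)^{1/5}\right\}.\tag{2}
$$

*When $H=0$, all terms containing $H$ are omitted, here and in the proof.*

For comparison, [10, Theorem 1] asserts that, for a suitable $\eta\le\frac1{6L}$ and an absolute constant $c_2$,

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\big[f(\bar{\mathbf x}_t)-f(\mathbf x^\star)\big]\le c_2\Big(\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\psi(\delta_h)+\varphi(H)\Big),\tag{3}
$$

where

$$
\begin{aligned}
\psi(\delta_h)&=\frac{(B^6\delta_h^2\sigma^2)^{1/4}}{K^{1/2}R^{3/4}}+\frac{(B^6\delta_h^2\bar\zeta^2)^{1/4}}{K^{1/4}R^{2/3}}+\frac{(B^4\delta_h^2\sigma^2)^{1/3}}{\mu^{1/3}K^{1/3}R^{2/3}}+\frac{(B^4\delta_h^2\bar\zeta^2)^{1/3}}{\mu^{1/3}R^{2/3}},\\
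\varphi(H)&=\frac{(B^{10}MH^2\sigma^4)^{1/6}}{K^{1/2}R^{5/6}}+\frac{(B^{10}MH^2\bar\zeta^4)^{1/6}}{K^{1/6}R^{5/6}}+\frac{(B^8MH^2\sigma^4)^{1/5}}{\mu^{1/5}K^{2/5}R^{4/5}}+\frac{(B^8MH^2\bar\zeta^4)^{1/5}}{\mu^{1/5}R^{4/5}}.
\end{aligned}
$$

**Corollary 2 (The rate of Zindari, Luo and Stich)** *Let Assumptions 1–5 hold. If $\sigma_4^4\le3M\sigma^4$ or $H=0$, then (3) holds for the learning rate (7).*

Indeed, the maps $x\mapsto x^{2/3}$ and $x\mapsto x^{4/5}$ are subadditive. Hence the third entry in (2) is at most the sum of the last two terms of $\psi$, and the fourth entry is at most $3^{1/5}$ times the sum of the last two terms of $\varphi$.

The corollary covers Gaussian noise, noise bounded by $\sigma$, and the assumption $\sigma_4\le\sigma$ of [2, 5, 9]. In these cases (2) also removes the factor $M$ from $\varphi$. Taking $H=\delta_h=0$ gives, up to a constant, the rate for quadratics in [10, Corollary 2].

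The condition on $\sigma_4$ does not appear in [10]. The next result shows that no proof of (3) can do without some additional hypothesis.

**Theorem 3** *For every $c_2>0$ there is an instance with identical clients that satisfies all hypotheses of [10, Theorem 1], and in particular Assumptions 1–5, but violates (3) for every $\eta\in(0,\frac1{6L}]$.*

In this instance, a rare large error throws one client into a region of low curvature. The client returns slowly, and meanwhile it keeps the average away from the optimum. The example plays no part in the proof of Theorem 1.

## 4. Conclusion

The rate of Local SGD under third-order smoothness and Hessian similarity follows from one inequality for the drift, one integral for the bias, and the standard SGD calculation. The fourth moment of the noise enters only the term containing $H$, and it cannot be replaced there by the squared variance.

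## Appendix A. Proofs

A symbol without its client index denotes the tuple over all clients. For such tuples, put $\langle u,v\rangle=\frac1M\sum_m(u^m)^\top v^m$ and $|u|^2=\langle u,u\rangle$.

| Symbol | Meaning |
|---|---|
| $D_t$ | Drift: $D_t^2=\frac1M\sum_m\Vert\mathbf x_t^m-\bar{\mathbf x}_t\Vert^2$ |
| $e_t$ | Bias: $\frac1M\sum_m\nabla f_m(\mathbf x_t^m)-\nabla f(\bar{\mathbf x}_t)$ |
| $n_t^m$ | Noise: $g_t^m-\nabla f_m(\mathbf x_t^m)$ |
| $\mathbb E_t$ | Expectation given all samples drawn before step $t$ |

**Lemma 4 (Drift)** *If $\eta\le1/L$, $q\in\{2,4\}$ and $\sigma_q<\infty$, then $\|D_t\|_{L^q}^2\le6(\eta Ks_q)^2$ for all $t<T$.*

**Proof** The map $G(\mathbf x)=\mathbf x-\eta\nabla f(\mathbf x)$ is 1-Lipschitz, because its Jacobian lies between $0$ and $I$. Put

$$v_t^m=G(\mathbf x_t^m)-G(\bar{\mathbf x}_t),\qquad b_t^m=\nabla f_m(\mathbf x_t^m)-\nabla f(\mathbf x_t^m),$$

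so that $|v_t|\le D_t$ and $|b_t|\le\bar\zeta$. A local step gives $\mathbf x_{t+1}^m-G(\bar{\mathbf x}_t)=v_t^m-\eta(b_t^m+n_t^m)$. Since the mean minimizes the average squared distance,

$$D_{t+1}\le|v_t-\eta(b_t+n_t)|.\tag{4}$$

Square this and sum from the start $t_0=K\lfloor t/K\rfloor$ of the round, where $D_{t_0}=0$:

$$
D_t^2\le\sum_{j=t_0}^{t-1}\Big(2\eta\bar\zeta D_j+\eta^2(\bar\zeta+|n_j|)^2\Big)-2\eta Z_t,\qquad Z_t:=\sum_{j=t_0}^{t-1}\langle v_j,n_j\rangle.\tag{5}
$$

Jensen's inequality gives $\mathbb E|n_j|^q\le\sigma_q^q$, so $\rho:=\max_{t<T}\|D_t\|_{L^q}$ is finite by (4). The summands of $Z_t$ are martingale differences, so $\mathbb EZ_t=0$. For $q=4$, each has $L^2$ norm at most $\rho\sigma_4$ by Cauchy–Schwarz, and their orthogonality gives $\|Z_t\|_{L^2}\le\sqrt K\rho\sigma_4$.

Take expectations in (5) if $q=2$, and $L^2$ norms if $q=4$. With $\alpha=\eta Ks_q$, maximizing over $t$ gives in both cases

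$$
\rho^2\le2\eta K\bar\zeta\rho+\eta^2K(\bar\zeta+\sigma_q)^2+2\eta\sqrt K\sigma_q\rho\le2\alpha\rho+\alpha^2.
$$

Since $2\alpha\rho\le\rho^2/2+2\alpha^2$, we obtain $\rho^2\le6\alpha^2$. ■

**Lemma 5 (Bias)** $\|e_t\|\le\delta_hD_t+\frac H2D_t^2$.

**Proof** The vectors $u^m=\mathbf x_t^m-\bar{\mathbf x}_t$ sum to zero, and so do the vectors $\nabla^2f(\bar{\mathbf x}_t)u^m$. Therefore

$$
e_t=\frac1M\sum_m\big(\nabla f_m(\mathbf x_t^m)-\nabla f_m(\bar{\mathbf x}_t)\big)=\frac1M\sum_m\int_0^1\Big[\nabla^2f_m(\bar{\mathbf x}_t+\lambda u^m)-\nabla^2f(\bar{\mathbf x}_t)\Big]u^m\,d\lambda.
$$

By Assumptions 2 and 5, the matrix in brackets has norm at most $\delta_h+\lambda H\|u^m\|$. Integrate and use $\frac1M\sum_m\|u^m\|\le D_t$. ■

### A.1. Proof of Theorem 1

**Proof** Let $\eta\le\frac1{6L}$, and write $r_t=\bar{\mathbf x}_t-\mathbf x^\star$ and $\Delta_t=f(\bar{\mathbf x}_t)-f(\mathbf x^\star)$. Averaging does not change the mean, so at every step

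$$r_{t+1}=r_t-\eta\big(\nabla f(\bar{\mathbf x}_t)+e_t\big)-\frac\eta M\sum_mn_t^m.$$

Given the past, the last term has mean zero and second moment at most $\eta^2\sigma^2/M$. Strong convexity, Young's inequality and smoothness give, respectively,

$$
2r_t^\top\nabla f(\bar{\mathbf x}_t)\ge2\Delta_t+\mu\|r_t\|^2,\qquad-2r_t^\top e_t\le\mu\|r_t\|^2+\frac{\|e_t\|^2}\mu,\qquad\|\nabla f(\bar{\mathbf x}_t)\|^2\le2L\Delta_t.
$$

Expanding the square, and then using $4\eta L\le1$ and $2\eta\mu\le1$, we find

$$
\begin{aligned}
\mathbb E_t\|r_{t+1}\|^2&\le\|r_t\|^2-2\eta\Delta_t+\frac\eta\mu\|e_t\|^2+\eta^2\big(4L\Delta_t+2\|e_t\|^2\big)+\frac{\eta^2\sigma^2}M\\
&\le\|r_t\|^2-\eta\Delta_t+\frac{2\eta}\mu\|e_t\|^2+\frac{\eta^2\sigma^2}M.
\end{aligned}
$$

Lemma 5 gives $2\|e_t\|^2\le4\delta_h^2D_t^2+H^2D_t^4$. Take expectations, apply Lemma 4 and telescope:

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Delta_t\le\frac{B^2}{\eta T}+\frac{\eta\sigma^2}M+24\,\frac{\delta_h^2(\eta Ks_2)^2}\mu+36\,\frac{H^2(\eta Ks_4)^4}\mu.\tag{6}
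$$

Now choose

$$
\eta=\min\left\{\frac1{6L},\ \frac{B\sqrt M}{\sigma\sqrt T},\ \Big(\frac{\mu B^2}{\delta_h^2K^2s_2^2T}\Big)^{1/3},\ \Big(\frac{\mu B^2}{H^2K^4s_4^4T}\Big)^{1/5}\right\},\tag{7}
$$

omitting any entry with a zero denominator. Each of the four fractions on the right of (6) is then at most $B^2/(\eta T)$, so the right side is at most $62B^2/(\eta T)$. Substituting (7) gives exactly (2). ■

### A.2. Proof of Theorem 3

**Proof** Fix an integer $k\ge3$ with $k>768c_2$, and set

$$R=1,\qquad M=K=T=k^4,\qquad\mu=k^{-3}.$$

For a parameter $a\ge2$, give every client the objective

$$
f(y,z)=\frac\mu2(y^2+z^2)+h(z),\qquad h(z)=a\sqrt{a^2+z^2}-a^2,
$$

and start at $\mathbf x_0=(1,0)$. Direct calculation gives $|h'|\le a$, $0<h''\le1$ and $|h'''|\le3/a$, as well as $h(z)\ge z^2/3$ for $|z|\le a$. The minimum of $f$ is $0$, at the origin.

The sampled objective is $f(y,z)-\xi z$. Here $\xi=\pm Ma$ with probability $p/2$ each, where $p=(Ma)^{-2}$, and $\xi=0$ otherwise. All hypotheses hold, also in Frobenius norm, with

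$$L=2,\qquad B=\sigma=1,\qquad\bar\zeta=\delta_h=0,\qquad H=3/a.$$

Thus $\psi(\delta_h)=0$. Choose $a$ so large that $\varphi(H)\le k^{-4}$. The right side of (3) is then at most $4c_2k^{-4}<1/(192k^3)$. We show that the left side is at least $1/(192k^3)$ for every $\eta\in(0,1/12]$.

*Case $\eta\le1/(2k)$.* For $t<T$, the first coordinate of $\bar{\mathbf x}_t$ is $(1-\eta\mu)^t\ge1-\eta k\ge1/2$. Hence $f(\bar{\mathbf x}_t)\ge1/(8k^3)$.

*Case $1/(2k)<\eta\le1/12$.* Fix $t$ with $k^3\le t<T$. Consider the event that exactly one of the $Mt$ samples drawn before step $t$ is nonzero, and that it is drawn in the last $k^3$ of those steps. Its probability is

$$
Mk^3p(1-p)^{Mt-1}\ge Mk^3p\,(1-MTp)=\frac{1-a^{-2}}{ka^2}\ge\frac1{2ka^2}.
$$

On this event one client jumps to $|z|=\eta Ma$, while all others stay at $z=0$. Each later step of that client multiplies $z$ by a number in $[0,1]$ and lowers $|z|$ by at most $\eta(\mu|z|+a)\le\eta a(\eta k+1)$. The total decrease by time $t$ is therefore at most

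$$k^3\eta a(\eta k+1)=\eta Ma\Big(\eta+\frac1k\Big)\le\frac{\eta Ma}2.$$

So the second coordinate of $\bar{\mathbf x}_t$ has absolute value in $[\eta a/2,\eta a]$, and

$$f(\bar{\mathbf x}_t)\ge\frac{\eta^2a^2}{12}\ge\frac{a^2}{48k^2}.$$

Since $f\ge0$ everywhere, multiplying by the probability of the event gives $\mathbb Ef(\bar{\mathbf x}_t)\ge1/(96k^3)$. This holds for at least half of the indices $t<T$, so the left side of (3) is at least $1/(192k^3)$. ■
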